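# AN ELEMENTARY PROOF OF THE ORACLE INEQUALITY FOR HAZARD RATE ESTIMATION WITH CENSORING INDICATORS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel, Comte and Guilloux obtained an oracle inequality for a penalized estimator of the conditional hazard rate when censoring indicators are missing at random. We give a short, self-contained proof, for the same bases and the same range of dimensions. Talagrand's inequality is replaced by a one-step recursion for the quantity $(D+|s|^2)^{1/2}$, and a variance identity allows the noise to be treated in one piece. No concentration theorem is quoted. The argument also covers the data-driven penalty, with no smoothness condition on the hazard rate.

**Keywords:** Conditional hazard rate - missing censoring indicators - model selection - oracle inequality - random penalty.

## 1. Introduction

Let $T$ be a lifetime, $C$ a censoring time and $X$ a real covariate, all three with densities. Under right censoring, one records $X$, the duration $Y=T\wedge C$ and the indicator $\delta=\mathbf 1(T\le C)$. Here $\delta$ may be lost: it is available only when a second indicator $\xi$ equals 1. The data are thus $n$ independent copies of
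$$(X,\;Y,\;\xi,\;\xi\delta).$$
The indicator is *missing at random* (MAR) if $\xi$ and $\delta$ are independent given $(X,Y)$. The target is the hazard rate $\lambda(x,\cdot)$ of $T$ given $X=x$.

When no indicator is missing, Comte *et al.* (2011) estimate $\lambda$ by penalized least squares, and bound the risk by means of a martingale deviation inequality and a chaining argument. Regression-type contrasts without covariate are studied by Plancade (2011) and Brunel and Comte (2021). The MAR case is due to Brunel, Comte and Guilloux (2013), hereafter BCG, whose Theorem 1 is our subject. Their proof, the only one we know of, splits the noise into two empirical processes and applies the inequality of Talagrand (1996) to each. It also borrows two results from Comte *et al.* (2011) and a matrix lemma from Baraud *et al.* (2001) to handle the empirical norms.

We keep the usual first step of model selection, the comparison of penalized contrasts (Barron *et al.*, 1999), together with BCG's decomposition of the contrast. None of the other tools is needed. First, the variance of the whole noise can be computed exactly. This removes the splitting, and with it the lower bound $\log n$ on the dimensions of the models. Second, the supremum of the noise over a model is the Euclidean norm of a sum $s_n$ of independent vectors, and we bound it by following $(D+|s_k|^2)^{1/2}$ one summand at a time. Third, both empirical norms and both bases are handled by a single scalar estimate.

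These devices have antecedents. The variance identity is a form of the isometry for counting process martingales (Andersen *et al.*, 1993). Reducing the norm of a vector martingale to a scalar martingale through a pathwise inequality is the method of Rakhlin and Sridharan (2017), and a square root of the same form occurs in the online strategy of Abernethy *et al.* (2008). The recursion of Pinelis (1994) is also close. However, its variance term is the trace of the covariance, and the resulting tail bounds cannot be summed over our models. Up to constants, our Proposition 1 is a known consequence of Talagrand's inequality, so its interest lies in its proof. Lastly, the entrywise control of Gram matrices is already used by Baraud *et al.* (2001) and BCG, and we only shorten it.

Section 2 recalls the estimator. Section 3 states the theorem and compares it with the original formulation. Section 4 contains the proofs.

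## 2. Definition of the estimator

### 2.1. The contrast.

We work under the following assumption.

- **(A0)** The vectors $(X_i,T_i,C_i,\xi_i)$, $1\le i\le n$, are independent copies of $(X,T,C,\xi)$. The times $T$ and $C$ are independent given $X$, and the MAR condition holds.

Estimation takes place on $A=[0,1]\times[0,\tau]$. All norms are computed on $A$, and $\|\cdot\|$ is the Lebesgue $\mathbb L^2$-norm. On $A$, put
$$\lambda=\frac{f_{T|X}}{1-F_{T|X}},\qquad \zeta(x,y)=\mathbb E(\delta\mid X=x,Y=y),\qquad f(x,y)=\mathbb P(Y\ge y\mid X=x)f_X(x).$$
These functions, and the test functions $h$ below, are set to zero outside $A$. Let $\mu$ and $\varrho$ be the measures on $A$ with densities $f$ and $f_{(X,Y)}$. Their $\mathbb L^2$-norms $\|\cdot\|_\mu$ and $\|\cdot\|_\varrho$ have empirical versions
$$\|h\|_n^2=\frac1n\sum_{i=1}^n\int_0^{Y_i}h^2(X_i,y)\,dy,\qquad \|h\|_{\varrho,n}^2=\frac1n\sum_{i=1}^nh^2(X_i,Y_i).$$

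Let $\delta^*=\xi\delta+(1-\xi)\zeta(X,Y)\in[0,1]$. For bounded $h$,
$$\mathbb E\int_0^Yh(X,y)\,dy=\int h\,d\mu,\qquad \mathbb E[\delta^*h(X,Y)]=\int h\lambda\,d\mu. \tag{1}$$
The first identity is Fubini's theorem. For the second, MAR gives $\mathbb E[\delta^*h(X,Y)]=\mathbb E[\delta h(X,Y)]$. On $\{\delta=1\}$, the pair $(X,Y)$ has subdensity $\mathbb P(C\ge y\mid X=x)f_{T|X}(x,y)f_X(x)$, which equals $\lambda f$ on $A$.

Given the estimator $\tilde\zeta$ of $\zeta$ recalled in Section 3.3, the contrast is
$$\Gamma_n(h)=\|h\|_n^2-\frac2n\sum_{i=1}^n\tilde\delta_i\,h(X_i,Y_i),\qquad \tilde\delta_i=\xi_i\delta_i+(1-\xi_i)\tilde\zeta(X_i,Y_i). \tag{2}$$

### 2.2. The collection of estimators.

The remaining assumptions are also those of BCG.

- **(A1)** $0<f_0\le f\le f_1<\infty$ on $A$.
- **(A2)** The essential supremum $L:=\|\lambda\|_\infty$ is finite.
- **(A3)** $0<f_0^*\le f_{(X,Y)}\le f_1^*<\infty$ on $A$.
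- **(A4)** An estimator $\hat f_0$ is given, with $\mathbb P(|\hat f_0-f_0|>f_0/2)\le C_kn^{-k}$ for every $k\ge1$.

A model is a tensor product $S_m=S^{(1)}_{m_1}\otimes S^{(2)}_{m_2}$, of dimension $D_m$. Its two factors are either both *trigonometric* spaces or both regular dyadic *histogram* spaces, on $[0,1]$ and $[0,\tau]$ respectively. Every model contains the constants on $A$.

Let $(e_p)$ be the usual orthonormal product basis of a model of dimension $N$. Then $e_p^2\le w$, and for each $p$ at most $r$ products $e_pe_q$ are not identically zero, where

- $r=N$ and $w=4/\tau$ for trigonometric spaces;
- $r=1$ and $w=N/\tau$ for histograms.

By the Cauchy–Schwarz inequality, every $h$ in the model satisfies
$$\|h\|_\infty^2\le \frac{4N}{\tau}\|h\|^2\le\Phi N\|h\|_\mu^2,\qquad \Phi=\frac4{\tau f_0}. \tag{3}$$
We call the model *admissible* if $N^2\le n/\log^2n$ in the trigonometric case, and if $N\le n/\log^2n$ in the histogram case.

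Let $\Theta_m$ be the Gram matrix of the basis of $S_m$ for $\|\cdot\|_n$. Define
$$\hat\lambda_m=\operatorname*{argmin}_{h\in S_m}\Gamma_n(h)\quad\text{if }\ \min\operatorname{Sp}(\Theta_m)\ge\max(\hat f_0/3,\,n^{-1/2}), \tag{4}$$
and $\hat\lambda_m=0$ otherwise.

### 2.3. Model selection.

Let $\mathcal S_n$ be a model of dimension $\mathcal D_n$, and let $(S_m)_{m\in\mathcal M_n}$ be any nonempty collection of models of the same type contained in $\mathcal S_n$. One selects
$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M_n}\big\{\Gamma_n(\hat\lambda_m)+\operatorname{pen}(m)\big\}, \tag{5}$$
where pen is the theoretical penalty or the data-driven one:
$$\operatorname{pen}^{th}(m)=\kappa L\frac{D_m}n,\qquad \widehat{\operatorname{pen}}(m)=\kappa\hat L\frac{D_m}n,\quad \hat L=\|\hat\lambda_{m_0}\|_\infty. \tag{6}$$
The *pilot* $S_{m_0}$ is a deterministic model of either type, which may depend on $n$. We choose it with a dimension $D_0$ such that
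$$D_0\mathcal D_n\le n,\qquad D_0^2\le n/\log^2n. \tag{7}$$
We write $g_0$ for the $\mathbb L^2(\mu)$-projection of $\lambda$ on $S_{m_0}$, and we set
$$L_0=\|g_0\|_\infty,\qquad \bar L=\frac1{\mu(A)}\int\lambda\,d\mu.$$

## 3. Results

### 3.1. Main theorem.

Let $\lambda_m$ be the orthogonal projection of $\lambda$ on $S_m$. Any other deterministic element of $S_m$ would do.

**Theorem 1.** *Assume* **(A0)–(A4)**, *and let $\mathcal S_n$ be an admissible trigonometric or histogram space. Then, for $n$ large enough,*
$$\mathbb E\|\hat\lambda_{\hat m}-\lambda\|_n^2\le\inf_{m\in\mathcal M_n}\Big\{3\|\lambda-\lambda_m\|_\mu^2+4\operatorname{pen}^{th}(m)\Big\}+C'\,\mathbb E\|\tilde\zeta-\zeta\|_\varrho^2+\frac{C''}n \tag{8}$$
*in each of the following cases:*

- *(a) $\operatorname{pen}=\operatorname{pen}^{th}$ and $\kappa\ge64$;*
- *(b) $\operatorname{pen}=\widehat{\operatorname{pen}}$, the pilot is a histogram space whose two factors have dimensions tending to infinity, and $\kappa\ge256$;*
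- *(c) $\operatorname{pen}=\widehat{\operatorname{pen}}$, the pilot is any histogram space, and $\kappa\bar L\ge128L$.*

*The constants $C'$ and $C''$ depend only on $\tau,\kappa,L,f_0,f_1^*$. Cases (b) and (c) also hold for trigonometric pilots, with $L_0$ in place of $L$ in $\operatorname{pen}^{th}$.*

### 3.2. Comparison with the original statement.

Inequality (8) is inequality (12) of BCG, with numerical constant 4. In the version of their paper that we follow, the pilot is announced but never specified, and the proof treats the penalty as $\operatorname{pen}^{th}$. That proof therefore corresponds to case (a).

Cases (b) and (c) supply pilots for which the data-driven statement holds, in both bases and with no further assumption on the distribution. Any histogram pilot with $D_0\le\log^2n$ satisfies (7) for large $n$. Case (c) includes the space of constants, which is the smallest model of both types. Moreover, every member of an admissible trigonometric collection satisfies (7). For such a pilot we do not claim that $L_0$ can be replaced by $L$, since trigonometric projections of a bounded function need not be uniformly bounded.

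We have made two corrections of notation. The time integral in the contrast runs over $[0,\tau]$. The threshold in (4) bears on the smallest eigenvalue, as in the proofs of BCG, although their definition displays the spectral radius.

### 3.3. The estimator of $\zeta$.

The estimator $\tilde\zeta$ of BCG minimizes $n^{-1}\sum_i\xi_i(\delta_i-h(X_i,Y_i))^2$ over a selected model contained in $\mathcal S_n$. It is set to zero when the smallest eigenvalue of the corresponding Gram matrix is below a threshold, and this threshold is at least $n^{-1/2}$. We use only two of its properties: for $n$ large enough,
$$\tilde\zeta\in\mathcal S_n,\qquad\|\tilde\zeta\|_\infty\le n. \tag{9}$$
To check the second, note that least squares is a projection, so that $n^{-1}\sum_i\xi_i\tilde\zeta^2(X_i,Y_i)\le1$. The threshold gives $\|\tilde\zeta\|^2\le\sqrt n$, and (3) gives $\|\tilde\zeta\|_\infty^2\le4\mathcal D_n\sqrt n/\tau\le n^2$.

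If $L=0$, then almost surely no uncensored observation falls in $A$. In that case $\tilde\zeta$ and all the $\hat\lambda_m$ vanish, and (8) is trivial. From now on, $L>0$.

## 4. Proofs

Throughout, $n$ is large enough. The probabilistic estimates rest on two elementary inequalities:
$$\sqrt{a^2+b}\le a+\frac b{2a}\qquad(a>0,\ b\ge-a^2), \tag{10}$$
$$e^x\le1+x+x^2\qquad(|x|\le3/2). \tag{11}$$

### 4.1. Proof of Theorem 1, case (a).

Set
$$\eta_i(h)=\delta_i^*h(X_i,Y_i)-\int_0^{Y_i}(h\lambda)(X_i,y)\,dy,\qquad \nu_n(h)=\frac1n\sum_{i=1}^n\eta_i(h),$$
and $R_n(h)=n^{-1}\sum_i(\tilde\delta_i-\delta_i^*)h(X_i,Y_i)$. Then
$$\Gamma_n(h)=\|h-\lambda\|_n^2-\|\lambda\|_n^2-2\nu_n(h)-2R_n(h). \tag{12}$$
We use three facts, proved in Sections 4.2–4.4.

**Lemma 1.** *For bounded $h$, we have $\mathbb E\eta_1(h)=0$ and $\mathbb E\eta_1(h)^2\le L\|h\|_\mu^2$.*

**Proposition 1.** *Let $S\subset\mathbb L^2(\mu)$ have dimension at most $D$, with $D\ge1$, and let $\sigma>0$. Let $\ell_1,\dots,\ell_n$ be independent centered random linear forms on $S$ such that, for all $h\in S$,*
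$$\mathbb E\ell_i(h)^2\le\sigma^2\|h\|_\mu^2\qquad\text{and}\qquad \ell_i(h)^2\le n\sigma^2\|h\|_\mu^2\quad\text{a.s.}$$
*Then there is a random variable $Z\ge0$ such that*
$$\Big(\frac1n\sum_{i=1}^n\ell_i(h)\Big)^2\le\Big(\frac{4\sigma^2D}n+Z\Big)\|h\|_\mu^2\quad\text{for all }h\in S,\qquad \mathbb EZ\le\frac{40\sigma^2}n\,De^{-\sqrt D/2}.$$

**Lemma 2.** *There is $c>0$, depending only on $\tau,f_0,f_1,f_0^*,f_1^*$, such that for any admissible model $S$, with probability at least $1-4n^2e^{-c\log^2n}$,*
$$\|h\|_\mu^2\le2\|h\|_n^2\quad\text{and}\quad\|h\|_{\varrho,n}^2\le\tfrac32\|h\|_\varrho^2\qquad\text{for all }h\in S. \tag{13}$$

Let $\Omega$ be the event on which $\hat f_0\le3f_0/2$ and (13) holds on $\mathcal S_n$. When a pilot is used, we also require (13) on $S_{m_0}$, which is admissible by (7). By Lemma 2 and **(A4)**, $\mathbb P(\Omega^c)\le n^{-6}$.

*The complement of $\Omega$.* Suppose that $h=\hat\lambda_{\hat m}$ is not zero. The threshold in (4) gives $\|h\|^2\le\sqrt n\|h\|_n^2$, so that $\|h\|_\infty\le n\|h\|_n$ by (3). The normal equations and (9) give
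$$\|h\|_n^2=\frac1n\sum_{i=1}^n\tilde\delta_ih(X_i,Y_i)\le n\|h\|_\infty\le n^2\|h\|_n.$$
Thus $\|\hat\lambda_{\hat m}\|_n\le n^2$ always, and $\Omega^c$ contributes at most $(2n^4+2\tau L^2)n^{-6}\le1/n$ to the risk.

*The imputation error.* Put $\varepsilon=\|\tilde\zeta-\zeta\|_{\varrho,n}$ and $\theta=3f_1^*/(2f_0)$. On $\Omega$, for $h$ in $\mathcal S_n$ or in the pilot,
$$R_n(h)^2\le\varepsilon^2\|h\|_{\varrho,n}^2\le\theta\varepsilon^2\|h\|_\mu^2. \tag{14}$$
Let $\zeta_n$ be the $\mathbb L^2(\varrho)$-projection of $\zeta$ on $\mathcal S_n$. We apply (13) to $\tilde\zeta-\zeta_n\in\mathcal S_n$, and then Pythagoras' theorem:
$$\mathbb E(\varepsilon^2\mathbf 1_\Omega)\le3\,\mathbb E\|\tilde\zeta-\zeta_n\|_\varrho^2+2\|\zeta_n-\zeta\|_\varrho^2\le3\,\mathbb E\|\tilde\zeta-\zeta\|_\varrho^2. \tag{15}$$

*The noise.* Fix $m\in\mathcal M_n$. Since $\mathcal D_n=o(n)$, inequality (3) gives, for $h\in\mathcal S_n$,
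$$\eta_i(h)^2\le(1+\tau L)^2\Phi\mathcal D_n\|h\|_\mu^2\le nL\|h\|_\mu^2.$$
Together with Lemma 1, this allows us to apply Proposition 1 to the $\eta_i$ on each space $S_m+S_{m'}$, with $\sigma^2=L$ and $D=D_m+D_{m'}$. Let $Z_m$ be the sum over $m'\in\mathcal M_n$ of the resulting variables $Z$. A given value of $D$ arises from at most $D$ models $S_{m'}$, because the dimension of the first factor then determines the model. Hence
$$\mathbb EZ_m\le\frac{\Sigma L}n,\qquad \Sigma=40\sum_{D\ge1}D^2e^{-\sqrt D/2}<\infty. \tag{16}$$

*Comparison of the contrasts.* On $\Omega$, all eigenvalues of all the $\Theta_{m'}$ are at least $f_0/2\ge\max(\hat f_0/3,n^{-1/2})$. Each $\hat\lambda_{m'}$ therefore minimizes $\Gamma_n$ on its model. With $d=\hat\lambda_{\hat m}-\lambda_m\in S_m+S_{\hat m}$, (5) and (12) yield
$$\|\hat\lambda_{\hat m}-\lambda\|_n^2\le\|\lambda_m-\lambda\|_n^2+2\nu_n(d)+2R_n(d)+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$
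By the definition of $Z_m$, by (14), and by $2xy\le x^2/16+16y^2$ used twice,
$$2\nu_n(d)+2R_n(d)\le\tfrac18\|d\|_\mu^2+16\Big(4L\frac{D_m+D_{\hat m}}n+Z_m+\theta\varepsilon^2\Big).$$
By (13), $\frac18\|d\|_\mu^2\le\frac12\|\hat\lambda_{\hat m}-\lambda\|_n^2+\frac12\|\lambda_m-\lambda\|_n^2$. So, on $\Omega$ and whatever the penalty,
$$\|\hat\lambda_{\hat m}-\lambda\|_n^2\le3\|\lambda_m-\lambda\|_n^2+32Z_m+32\theta\varepsilon^2+Q, \tag{17}$$
where
$$Q=128L\frac{D_m+D_{\hat m}}n+2\operatorname{pen}(m)-2\operatorname{pen}(\hat m).$$

In case (a), $Q\le4\operatorname{pen}^{th}(m)$. Take expectations on $\Omega$, use (1), (15) and (16), and add the contribution of $\Omega^c$. This gives (8) with $C'=144f_1^*/f_0$ and $C''=32\Sigma L+1$. $\square$

### 4.2. Proof of Lemma 1.

Let $H(x,y)=\int_0^y(h\lambda)(x,u)\,du$. Then $\eta_1(h)$ is distributed as $\delta^*h(X,Y)-H(X,Y)$, which is centered by (1). Since $H^2(x,y)=2\int_0^y(hH\lambda)(x,u)\,du$, the two identities in (1) also give
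$$\mathbb EH^2(X,Y)=2\int hH\lambda\,d\mu=2\,\mathbb E[\delta^*(hH)(X,Y)].$$
These two terms cancel when the square is expanded. As $0\le\delta^*\le1$,
$$\mathbb E\eta_1(h)^2=\mathbb E[(\delta^*)^2h^2(X,Y)]\le\int h^2\lambda\,d\mu\le L\|h\|_\mu^2.\qquad\square$$

### 4.3. Proof of Proposition 1.

Take a $\mu$-orthonormal basis $(\phi_j)$ of $S$, and let $V_i=(n\sigma^2)^{-1/2}(\ell_i(\phi_j))_j$. These vectors are independent and centered. In Euclidean notation, the hypotheses read $|V_i|\le1$ and $\mathbb E\langle u,V_i\rangle^2\le|u|^2/n$ for all $u$. In particular,
$$\mathbb E|V_i|^4\le\mathbb E|V_i|^2\le D/n.$$

Put $s_k=V_1+\dots+V_k$ and $P_k=\sqrt{D+|s_k|^2}$. Since $P_k^2=P_{k-1}^2+2\langle s_{k-1},V_k\rangle+|V_k|^2$ and $P_{k-1}\ge\sqrt D$, inequality (10) gives
$$P_k\le P_{k-1}+U_k,\qquad U_k=\Big\langle\frac{s_{k-1}}{P_{k-1}},V_k\Big\rangle+\frac{|V_k|^2}{2\sqrt D}.$$
The vector $s_{k-1}/P_{k-1}$ has norm at most 1 and is independent of $V_k$. Thus $|U_k|\le3/2$ and, conditionally on $V_1,\dots,V_{k-1}$,
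$$\mathbb E_{k-1}U_k\le\frac{\sqrt D}{2n},\qquad(\mathbb E_{k-1}U_k^2)^{1/2}\le\frac1{\sqrt n}+\frac{\sqrt{D/n}}{2\sqrt D}=\frac3{2\sqrt n}.$$
By (11), $\mathbb E_{k-1}e^{U_k}\le1+(\sqrt D/2+9/4)/n$. Iterating from $P_0=\sqrt D$, we get
$$\mathbb Ee^{|s_n|}\le\mathbb Ee^{P_n}\le\exp\Big(\frac32\sqrt D+\frac94\Big).$$

Define $Z=(\sigma^2/n)|s_n|^2\,\mathbf 1(|s_n|>2\sqrt D)$. The first assertion follows from the Cauchy–Schwarz bound $(n^{-1}\sum_i\ell_i(h))^2\le(\sigma^2/n)|s_n|^2\|h\|_\mu^2$. Since $x^2e^{-x}$ decreases on $[2,\infty)$ and $e^{9/4}<10$,
$$\mathbb EZ\le\frac{\sigma^2}n\,4De^{-2\sqrt D}\,\mathbb Ee^{|s_n|}\le\frac{40\sigma^2}n\,De^{-\sqrt D/2}.\qquad\square$$

### 4.4. Proof of Lemma 2.

Let $M_i(g)$ stand for either $\int_0^{Y_i}g(X_i,y)\,dy$ or $g(X_i,Y_i)$. In both cases $M_i$ is a random measure on $A$ of mass at most $1+\tau$. Its mean, $\mu$ or $\varrho$, has a density between $c_0=f_0\wedge f_0^*$ and $c_1=f_1\vee f_1^*$.

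Fix $p,q$ and let $U_i=M_i(e_pe_q)$. Then $|U_i|\le b:=(1+\tau)w$ and $\mathbb E|U_i|\le c_1\int|e_pe_q|\le c_1$, so that $\mathbb EU_i^2\le bc_1$. Take $x=c_0/(2r)$ and $t=x/(2bc_1)\le1/b$. By (11), $\mathbb Ee^{\pm tU_i}\le\exp(\pm t\,\mathbb EU_i+t^2bc_1)$, and Markov's inequality yields
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nU_i-\mathbb EU_1\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{4bc_1}\Big)\le2e^{-c\log^2n}.$$
The last step holds because admissibility gives $r^2w\le4n/(\tau\log^2n)$ for both bases.

There are at most $n^2$ pairs $(p,q)$ and two choices of $M_i$. Outside the union of the corresponding events, every $h=\sum_pa_pe_p$ satisfies
$$\Big|\frac1n\sum_{i=1}^nM_i(h^2)-\mathbb EM_1(h^2)\Big|\le x\sum_{p,q:\,e_pe_q\not\equiv0}\frac{a_p^2+a_q^2}2\le xr\|h\|^2\le\frac12\,\mathbb EM_1(h^2).$$
This implies (13). $\square$

### 4.5. Proof of Theorem 1, cases (b) and (c).

Only the term $Q$ in (17) has to be reconsidered. The pilot may be of either type. We write $K$ for constants depending only on $\tau,\kappa,L,f_0,f_1^*$.

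*The size of $L_0$.* In case (b), $g_0\to\lambda$ in $\mathbb L^2(\mu)$, by density. Hence $L_0\ge L/2$ for large $n$, since otherwise we would have $\lambda\le L/2$ almost everywhere. In case (c), $\int g_0\,d\mu=\int\lambda\,d\mu$ because the pilot contains the constants, and so $L_0\ge\bar L$. In both cases, using (3) and $\|g_0\|_\mu^2\le\tau L^2$ for the upper bound,
$$128L/\kappa\le L_0\le K\sqrt{D_0}. \tag{18}$$
For a histogram pilot, the values of $g_0$ are $\mu$-averages of $\lambda$ over cells, so that $L_0\le L$.

*The distance from $\hat L$ to $L_0$.* On $S_{m_0}$, consider the linear forms
$$\ell_i(h)=\delta_i^*h(X_i,Y_i)-\int_0^{Y_i}(hg_0)(X_i,y)\,dy.$$
They are centered, by (1) and the definition of $g_0$. Moreover,
$$\ell_i(h)^2\le2\delta_i^*h^2(X_i,Y_i)+2\tau L_0^2\int_0^{Y_i}h^2(X_i,y)\,dy.$$
Let $\sigma^2=2L+2\tau L_0^2$, which is at most $KL_0^2$ by (18). The right-hand side above has expectation at most $\sigma^2\|h\|_\mu^2$. By (3), it is also bounded by $\sigma^2(1/L+\tau)\Phi D_0\|h\|_\mu^2\le n\sigma^2\|h\|_\mu^2$. Proposition 1 therefore applies, and by (18) it provides a variable $Z_0$ with
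$$\frac{\mathbb EZ_0}{L_0}\le\frac Kn\,D_0^{3/2}e^{-\sqrt{D_0}/2}\le\frac Kn. \tag{19}$$

On $\Omega$, the estimator $\hat\lambda_{m_0}$ minimizes $\Gamma_n$ on the pilot. With $d=\hat\lambda_{m_0}-g_0$, (13) and the normal equations give
$$\tfrac12\|d\|_\mu^2\le\|d\|_n^2=\frac1n\sum_{i=1}^n\ell_i(d)+R_n(d).$$
By Proposition 1 and (14), it follows that $\|d\|_\mu^2\le8(4\sigma^2D_0/n+Z_0+\theta\varepsilon^2)$. Since $\sigma^2\le KL_0^2$ and $D_0^2=o(n)$,
$$(\hat L-L_0)^2\le\Phi D_0\|d\|_\mu^2\le\frac{L_0^2}4+8\Phi D_0(Z_0+\theta\varepsilon^2).$$
Then (10) gives
$$|\hat L-L_0|\le\frac{L_0}2+D_0W,\qquad W=\frac{8\Phi(Z_0+\theta\varepsilon^2)}{L_0}.$$

*Conclusion.* We have $D_0\mathcal D_n\le n$ by (7) and $128L\le\kappa L_0$ by (18). So, on $\Omega$,
$$Q\le\kappa L_0\frac{D_m+D_{\hat m}}n+3\kappa L_0\frac{D_m}n-\kappa L_0\frac{D_{\hat m}}n+4\kappa W=4\kappa L_0\frac{D_m}n+4\kappa W.$$
By (15), (18) and (19), $\mathbb E(W\mathbf 1_\Omega)\le K/n+K\,\mathbb E\|\tilde\zeta-\zeta\|_\varrho^2$. Taking expectations in (17) as before proves (8) with $L_0$ in place of $L$ in $\operatorname{pen}^{th}$. For histogram pilots $L_0\le L$, and (8) itself follows. $\square$
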